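# Guidance Can Cancel the Bias That Two Kernel Denoisers Share

Claude

*Autonomous unpublished manuscript*

## Abstract

Guidance extrapolates between two denoisers, and it often improves samples while raising the denoising loss. Existing explanations attribute the gain to a difference between the two models' biases, or to variance that a sampler with finitely many steps loses. We prove that guidance can help when neither is present.

We study two independent box-kernel denoisers, trained by constant-step stochastic gradient descent and then frozen, inside the exact reverse SDE between two positive noise levels. For every compactly supported data distribution in dimension $d\ge5$ and every fixed guidance scale, we find the leading sampling error on smooth test functions as the bandwidth $r$ tends to zero. The training noise has mean zero, yet it moves the samples against the smoothing bias.

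For two seeds of one recipe and $d\ge11$, a negative and a positive scale each cancel the bias up to a term with relative coefficient at most $2/d$. For $d\ge27$, one choice of learning rates and scale, depending only on $d$, cancels the whole leading term for all such distributions. The Gaussian-kernel MMD is then $O(r^3)$, while it is generically of order $r^2$ for either model and for their average. In dimensions two and three the conclusion reverses: averaging two seeds is asymptotically the best fixed scale.

## 1. Introduction

Guidance [1, 2] runs a diffusion sampler with the prediction
$$D_w=wD_1+(1-w)D_0 ,$$
where $D_0$ and $D_1$ are two denoisers. Backour et al. [3] observe that useful scales $w$ increase the denoising loss. They also find that two networks differing only in their seed can improve each other in both directions, while averaging them gives no gain.

They propose that training errors have the shape of the posterior covariance, so that guidance imitates a sampler that draws fresh noise of this shape at each step. Such a sampler has a smaller discretization error. But a trained pair supplies no fresh noise, because its errors are one fixed function of the input and the noise level. The discretization gain also vanishes as the solver becomes accurate.

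This leaves open what a fixed pair samples under an exact solver, and whether amplifying its random errors can help. We answer both questions for kernel denoisers.

The mechanism comes from Tweedie's formula. The Jacobian of the ideal denoiser is proportional to the posterior covariance $\Sigma$, so the bias caused by smoothing is governed by $\Sigma$. The covariance of the training noise is proportional to $\Sigma$ as well. A trajectory stays briefly within reach of each training error, and these encounters add up to a systematic effect that opposes the bias. The guidance scale sets its strength.

For the model of Section 3, with compactly supported data, fixed scale and small bandwidth, we:

- **Compute the generated distribution of a fixed pair.** For $d\ge5$, its leading error is a combination of two signed measures determined by the data. The coefficients are a quadratic and a cubic in $w$ that do not depend on the data (Theorem 3).
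- **Show that guidance can improve the rate between models with identical bias.** For $d\ge27$, tuned learning rates make both coefficients vanish (Theorem 4).
- **Identify a role for dimension.** For two seeds, extrapolation helps in both directions when $d$ exceeds an explicit data-dependent threshold (Corollary 5). It hurts when $d\in\{2,3\}$ (Proposition 6).

## 2. Related Work

**Why guidance helps.** Karras et al. [2] argue that the weak model exaggerates the strong model's errors, so that extrapolation removes them. Extrapolating between bandwidths is a classical instance of this idea [4]. The proposal that guidance amplifies training noise shaped like $\Sigma$, and the modeling of a prediction as an average of nearby targets, are due to Backour et al. [3]. Covariance-aware samplers add such noise explicitly [5]. Karras et al. [6] inflate isotropic sampler noise as a heuristic remedy for regression toward the mean. To our knowledge, it has not been shown that frozen training noise can cancel a bias common to both models.

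**Score errors and sampling.** Standard guarantees bound the sampling error by the $L^2$ score error [7]. Recent work studies error propagation beyond path-space bounds [8], and errors that guidance makes visible [9]. Vastola [10] uses a path integral to represent training variance as sampler noise shaped by the covariance of the targets. Garnier-Brun et al. [11] assume that quickly decorrelating errors add an isotropic diffusivity. We derive the effect for a frozen, non-Gaussian error field, with a remainder bound and without averaging over retrainings. Razafindralambo et al. [12] find that ensembling improves the loss without reliably improving sample quality.

**Random media.** Our proof uses the Duhamel series for a drift perturbation [13]. Weak-disorder expansions, including the factor $(d-2)/d$ that appears below, go back to [14, 15]. Here the medium is inhomogeneous, and Tweedie's formula ties its second and third moments to the bias.

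## 3. Background

**Data and posterior.** Let $\mu$ be a distribution supported in $\{|y|\le R\}\subset\mathbb R^d$, and let $\phi_a$ be the density of $\mathcal N(0,aI)$. Time runs in the sampling direction: $\sigma_t^2=\sigma_0^2-t$ for $t\in[0,T]$, with $\sigma_T>0$. Put $p_t=\mu*\phi_{\sigma_t^2}$ and $b_t=\nabla\log p_t$.

Write $D^\star$, $\Sigma$ and $\kappa$ for the mean, covariance and third central moment of the clean sample given the noisy one. Differentiating the posterior gives
$$D^\star=x+\sigma^2b,\qquad \nabla D^\star=\Sigma/\sigma^2,\qquad \nabla\Sigma=\kappa/\sigma^2. \tag{1}$$
The functions $D^\star,\Sigma,\kappa$ and their spatial derivatives are bounded.

**Training.** A model has a radius $r$ and a learning rate $\lambda\in(0,1]$. It sees i.i.d. examples $(y,z,U)$ with $y\sim\mu$, $z\sim\mathcal N(y,\sigma_0^2I)$ and an independent uniform $U\in[0,1]$. An example is *active* at time $t$ if
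$$U\le\exp\!\big(-\tfrac12|z-y|^2(\sigma_t^{-2}-\sigma_0^{-2})\big).$$
This is rejection sampling. An active example is an ordinary training pair at level $\sigma_t$, and one example serves a whole range of levels. At all its active times, the example triggers the gradient step
$$D(t,x)\leftarrow D(t,x)+\lambda\,\mathbf 1\{|x-z|\le r\}\,\big(y-D(t,x)\big). \tag{2}$$
Examples arrive as a Poisson process with an infinite past, so training is stationary when we stop it. Thus
$$D(t,x)=\sum_{j\ge1}\lambda(1-\lambda)^{j-1}y_{(j)},$$
where $y_{(j)}$ is the target of the $j$-th most recent active example within distance $r$ of $x$.

We train two such models independently, with parameters $(r_i,\lambda_i)$, and set
$$\varepsilon_i^2=\frac{r_i^2}{d+2},\qquad h=2\max(r_0,r_1)\le1,\qquad w_1=w,\quad w_0=1-w .$$

**Sampling.** With both models frozen, we solve
$$dX_t=\frac{D_w(t,X_t)-X_t}{\sigma_t^2}\,dt+dW_t,\qquad X_0\sim p_0. \tag{3}$$
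Let $q_w$ be the law of $X_T$ given the two models. The target is $p_T$, which (3) attains when $D_w=D^\star$. Let $P_{t,s}$ be the transition kernel of that ideal process. For a test function $f$, put $F_t=P_{t,T}f$.

**Conventions.** The symbol $\mathbb E$ averages over training. Constants $C$ depend only on $d,R,\sigma_0,\sigma_T,\lambda_0,\lambda_1,w$ and the bandwidth of the MMD kernel. We write $O_x(\delta)$ for a quantity bounded by $C\delta(1+|x|)^C$. For a signed measure, $\|\cdot\|$ is its Gaussian-kernel MMD norm.

## 4. Revisiting the Two Explanations

Let $k_l$ be the indicator of the unit ball centered at $z_l$, and define
$$\rho_n(z_1,\dots,z_n)=\frac{\lambda^n\int\prod_l k_l}{\int\big[1-\prod_l(1-\lambda k_l)\big]}. \tag{4}$$

**Lemma 1 (errors of one model).** *Let $\bar D=\mathbb ED$, $e=D-\bar D$ and $\varepsilon^2=r^2/(d+2)$. Statements (a)–(c) are at a fixed time.*

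*(a) $\bar D=D^\star+\varepsilon^2\sigma^{-2}(\Sigma b+\frac12\operatorname{div}\Sigma)+O_x(r^3)$, and $|\bar D-D^\star|\le Cr$.*

*(b) $\mathbb E\,e(x)\otimes e(x+z)=\rho_2(0,z/r)\,\Sigma(x+z/2)+O_x(r^2)$.*

*(c) $\mathbb E\,e(x_1)\otimes e(x_2)\otimes e(x_3)=\rho_3(x_1/r,x_2/r,x_3/r)\,\kappa(x_1)+O_{x_1}(r)$.*

*(d) $\mathbb E|D(s,x)-D(t,x)|=O_x(|s-t|)$.*

*(e) The restrictions of $D$ to two spatial sets at distance more than $2r$ are independent, jointly over all times.*

The mean $\bar D$ does not depend on $\lambda$. With equal radii, $\mathbb ED_w=\bar D$ for every $w$, so extrapolation leaves the systematic error unchanged. The sampler (3) also has no discretization error to repair. Neither explanation applies.

Moreover, by (b) the expected denoising loss of $D_w$ equals $(1+c)\int p\operatorname{tr}\Sigma+O(h^2)$, where
$$c=\sum_i w_i^2\,\frac{\lambda_i}{2-\lambda_i}. \tag{5}$$
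The excess loss does not vanish as $h\to0$, and it grows under extrapolation. Bounds based on score error therefore cannot detect the effect that follows.

## 5. Guidance as Bias Cancellation

### 5.1 The error of a fixed pair

The data enter through two signed measures:
$$G(f)=\int_0^T\!\!\int \frac{p_t}{\sigma_t^4}\Big(\Sigma b+\tfrac12\operatorname{div}\Sigma\Big)\cdot\nabla F_t\,dx\,dt,\qquad
H(f)=\int_0^T\!\!\int \frac{p_t}{\sigma_t^4}\operatorname{div}\Sigma\cdot\nabla F_t\,dx\,dt .$$

Training enters through two numbers. Let $\Gamma=\int_0^\infty\phi_a\,da$ be the Green function of $\frac12\Delta$, and let $J=-\nabla\Gamma=(d-2)\Gamma z/|z|^2$. Define
$$\alpha(\lambda)=(d+2)\!\int\rho_2(0,z)\Gamma(z)\,dz,\qquad
\gamma(\lambda)=\frac{d+2}{d}\!\iint\rho_3(z,0,z')\,J(z)\cdot J(z')\,dz\,dz' .$$

**Lemma 2.** *For $d\ge3$, the functions $\alpha$ and $\gamma$ are continuous, and*
$$\frac{2\lambda}{d-2}\le\alpha\le\frac{4\lambda}{(2-\lambda)(d-2)},\qquad \frac{4\lambda^2}{3d^2}\le\gamma\le\frac{2\lambda\alpha}{d}.$$

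**Theorem 3.** *Let $d\ge5$ and $w\in\mathbb R$. Put $\alpha_i=\alpha(\lambda_i)$, $\gamma_i=\gamma(\lambda_i)$ and*
$$A(w)=\sum_{i=0,1}\varepsilon_i^2\big(w_i-\alpha_iw_i^2\big),\qquad B(w)=\sum_{i=0,1}\varepsilon_i^2\Big(\frac{\alpha_iw_i^2}{d}-\gamma_iw_i^3\Big).$$
*For every $f$ with values in a Hilbert space and $\|f\|_{C^3}\le1$,*
$$\mathbb E\,\big|q_w(f)-p_T(f)-A(w)G(f)-B(w)H(f)\big|^2\le C\,(h^6+h^d).$$
*In particular, $\mathbb E\|q_w-p_T-AG-BH\|^2\le C(h^6+h^d)$.*

The expectation is outside the norm, so the theorem describes a typical individual pair. No smoothness of $\mu$ is needed. It may be discrete or lie on a manifold.

The proof separates three contributions:

| Source | Contribution to $q_w-p_T$ |
|---|---|
| Smoothing bias | $+\sum_i w_i\varepsilon_i^2\;G$ |
| Covariance of the training noise | $-\sum_i w_i^2\varepsilon_i^2\alpha_i\;(G-H/d)$ |
| Third moment of the training noise | $-\sum_i w_i^3\varepsilon_i^2\gamma_i\;H$ |

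The first row contains the error correction of [2], and it depends on $w$ only when the radii differ. The second row opposes the first for either sign of $w$, apart from the term $H/d$. By (1), the third row is a multiple of $H$, so it can remove that term.

### 5.2 Complete cancellation

**Theorem 4.** *Let $d\ge27$. There are learning rates $0<\lambda_0<\lambda_1<1/2$ and a scale $w^\star>1$, depending only on $d$, with the following properties when $r_0=r_1=r$.*

*(i) For every compactly supported $\mu$, we have $\big(\mathbb E\|q_{w^\star}-p_T\|^2\big)^{1/2}\le Cr^3$.*

*(ii) Suppose $\mu$ is not a point mass, and fix $\sigma_T$ and $w\in[0,1]$. For all sufficiently large $\sigma_0$ outside a countable set, $\|q_w-p_T\|/r^2$ converges in $L^2$ to a positive constant as $r\to0$.*

The two models have exactly the same bias, and the difference $D_1-D_0$ has mean zero. Even so, one data-independent multiple of this difference removes the leading sampling error. The construction extrapolates toward the noisier model.

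## 6. What the Expansion Predicts

We call the models *two seeds* when they have the same radius and learning rate.

**Guidance works in both directions.** Let $\mathcal E(w)$ be the $L^2$ limit of $\|q_w-p_T\|/\varepsilon^2$ as $r\to0$.

**Corollary 5.** *For two seeds and $d\ge11$, we have $\mathcal E(w)=\mathcal E(1-w)$. The scales*
$$w_\pm=\tfrac12\pm\sqrt{\tfrac1{2\alpha}-\tfrac14}$$
*satisfy $w_-<0$ and $w_+>1$, and*
$$\mathcal E(w_\pm)\le\tfrac2d\|H\|,\qquad \mathcal E(1)\ge(1-\alpha)\|G\|-\tfrac2d\|H\| .$$
*If $G\ne0$ and $d\ge10\|H\|/\|G\|$, then $\mathcal E$ is strictly decreasing in $|w-\frac12|$ on an open interval containing $[0,1]$.*

In the last case every interpolation is worse than either model, and moderate extrapolation on either side is better. The scale $w=1/2$ minimizes the denoising loss and locally maximizes the sampling error. This is the shape that [3] reports for several pairs.

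For a fixed distribution embedded in a coordinate subspace, $G$ and $H$ both acquire the same Gaussian product factor as $d$ grows. The ratio $\|H\|/\|G\|$ is then constant. If $G\neq0$, guidance reduces the limiting error by a factor of at least a constant times $d$.

**In low dimension, averaging is best.** The fluctuation $h^{d/2}$ in Theorem 3 crosses the bias $h^2$ at $d=4$. Below that dimension it does dominate.

**Proposition 6.** *Let $d\in\{2,3\}$, and suppose $\mu$ is not a point mass. For two seeds and each fixed $w$,*
$$\mathbb E\|q_w-p_T\|^2=\big(w^2+(1-w)^2+o(1)\big)V_r\qquad(r\to0),$$
*where $V_r$ does not depend on $w$ and is of order $r^d$.*

**The cancelling scale exceeds the variance-matched one.** The condition of [3] is $c=1$ in (5). For equal radii, Lemma 2 shows that $A(w)=0$ forces $c\ge(d-2)/4$. So under the exact SDE, variance matching moves in the right direction but removes at most a fraction $4/(d-2)$ of the coefficient of $G$.

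## 7. Conclusion

For kernel denoisers, amplified training noise can improve an exact sampler even when the two models have the same bias. Tweedie's formula places the bias and the effects of the noise in one two-dimensional family. In high dimension, a single choice of training parameters and scale makes them cancel for every compactly supported distribution.

**Limitations.** The results concern isotropic local averaging, smooth test functions and an exactly initialized stochastic sampler. They do not cover neural networks, deterministic sampling or the conditioning signal in classifier-free guidance. The constants deteriorate with $d$ and as $\sigma_T\to0$. The case $d=4$ is not treated, and we do not claim that 27 is optimal.

## Appendix A. Proofs

### A.1 Errors of one model (Lemma 1)

All values of $D$ lie in the ball of radius $R$. Estimates of the form $O_x(r^j)$ are therefore trivial when $r|x|>1$. Assume $r|x|\le1$. Within distance $5r$ of $x$, the ratio $p(z)/p(x)$ is then bounded above and below, and equals $1+b\cdot(z-x)+O_x(r^2)$.

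**(a)** The targets $y_{(j)}$ are i.i.d., so $\bar D(x)$ is the $p$-weighted average of $D^\star$ over the window. This gives $|\bar D-D^\star|\le Cr$. A uniform point of the window has covariance $\varepsilon^2I$. Taylor expansion yields
$$\bar D-D^\star=\varepsilon^2\big(\nabla D^\star\, b+\tfrac12\Delta D^\star\big)+O_x(r^3),$$
and (1) finishes the proof.

**(e)** The two restrictions depend on disjoint parts of the Poisson process.

**(b)** By (e), we may assume that the two points $x_1,x_2$ are within $2r$. Write $e_l=e(x_l)$, and let $k_l$ now indicate that a new active example $(y,z)$ has $|z-x_l|\le r$. The update
$$e_l\mapsto(1-\lambda k_l)e_l+\lambda k_l\,(y-\bar D(x_l))$$
preserves the joint law of the $e_l$. These are centered and independent of the new example. Hence
$$\mathbb E[e_1\otimes e_2]\;\mathbb E\big[1-(1-\lambda k_1)(1-\lambda k_2)\big]=\lambda^2\,\mathbb E\big[k_1k_2\,(y-\bar D(x_1))\otimes(y-\bar D(x_2))\big].$$
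Given $z$, the tensor on the right has mean $\Sigma(z)+O(r^2)$. The functions $k_1k_2$ and $k_1+k_2$ are symmetric about the midpoint of $x_1$ and $x_2$. So the linear terms of $p$ and $p\Sigma$ about that point integrate to zero, which gives (b).

**(c)** By (e), we may assume that the three points are within $4r$. Expand the triple product after the same update.

- Terms with exactly one $e_l$ have mean zero.
- A term with exactly two contains a factor $k_l(y-\bar D(x_l))$, whose mean given $z$ is $O(r)k_l$.
- The term with none has conditional mean $\lambda^3k_1k_2k_3(\kappa(z)+O(r))$.

Move the term with three factors $e_l$ to the left. Dividing by $\mathbb E[1-\prod_l(1-\lambda k_l)]\ge\lambda\max_l\mathbb Ek_l$ gives (c).

**(d)** Let $t<s$. Every example active at $s$ is active at $t$. An example in the window that is active at $t$ is inactive at $s$ with probability $O_x(s-t)$. If the most recent such example has rank $j$, the two predictions differ by at most $2R(1-\lambda)^{j-1}$. Sum over $j$. ∎

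### A.2 A series for the generated distribution

For $t<s$, put $a=s-t$ and $\theta=\sigma_s^2/\sigma_t^2$. Note that $\theta\ge\sigma_T^2/\sigma_0^2$. Bayes' rule gives
$$P_{t,s}(x,x')=\phi_a(x'-x)\,\frac{p_s(x')}{p_t(x)}. \tag{6}$$
Equivalently, $x'=\theta x+(1-\theta)y+\sqrt{\theta a}\,Z$, where $y$ is drawn from the posterior and $Z$ is standard Gaussian. In this representation,
$$\nabla_x\log P_{t,s}=\frac{x'-x}{a}-b_t(x)=\frac{y-D^\star}{\sigma_t^2}+\sqrt{\theta/a}\,Z .$$
Since $|(1-\theta)y|\le Ca$, we obtain
$$|\nabla_xP_{t,s}(x,x')|\le Ca^{-1/2}\phi_{2a}(x'-\theta x). \tag{7}$$

The posterior is an exponential tilt of a measure on a bounded set, so the same representation gives $\|F_t\|_{C^3}\le C$. The backward equation then gives $\partial_t\nabla F_t=O_x(1)$.

The drift in (3) is $b+v$, where $v=(D_w-D^\star)/\sigma^2$ is bounded. The equation is thus well posed by Girsanov's theorem. Let $q_t$ be its marginals. Itô's formula gives
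$$q_s(g)=p_s(g)+\int_0^s q_t\big(v_t\cdot\nabla P_{t,s}g\big)\,dt$$
for smooth $g$, and (7) extends this to bounded measurable $g$. Iterating,
$$q_w(f)-p_T(f)=\sum_{n\ge1}I_n,$$
$$I_n=\int p_{t_1}(x_1)\prod_{j<n}\Big[v_{t_j}(x_j)\cdot\nabla P_{t_j,t_{j+1}}(x_j,x_{j+1})\Big]\,v_{t_n}(x_n)\cdot\nabla F_{t_n}(x_n). \tag{8}$$
The integral is over $0<t_1<\dots<t_n<T$ and all $x_j$. With $a_j=t_{j+1}-t_j$, its integrand is at most $C^n$ times the density of the measure
$$d\nu_n=p_{t_1}(x_1)\prod_{j<n}a_j^{-1/2}\phi_{2a_j}(x_{j+1}-\theta_jx_j)\,dx\,dt .$$
The mass of $\nu_n$ is a Dirichlet integral, bounded by $C^n/\sqrt{n!}$. The same bound controls the remainder of the iteration, which justifies (8).

At fixed times, $\nu_n$ describes a Gaussian chain. Each step lands in a given ball of radius $3h$ with probability at most $C\psi(a_j)$, where
$$\psi(a)=\min\{1,(h/\sqrt a)^d\},\qquad \int_0^\infty a^{k/2-1}\psi(a)\,da\le Ch^k\quad(k=1,\dots,d-1). \tag{9}$$
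Call $x_j$ a *return* if it lies within $3h$ of an earlier point. Let $N$ be the number of returns.

**Lemma 7.** *For $d\ge2$, $0\le l\le3$ and each fixed $m$,*
$$\int(1+\max_j|x_j|)^m\,\mathbf 1\{N\ge l\}\,d\nu_n\le C^nh^l/\sqrt{n!}.$$

*Proof.* We have $1+\max_j|x_j|\le(1+|x_1|)\prod_j(1+|x_{j+1}-\theta_jx_j|)$. The weight is therefore absorbed by the moments of $p_{t_1}$ and by replacing each $\phi_{2a}$ with $C\phi_{3a}$.

Choose $l$ returns and their earlier neighbors, in at most $n^{2l}$ ways. Each return contributes $\int a^{-1/2}\psi(a)\,da\le Ch$. The other time variables contribute at most $C^n/\sqrt{n!}$. ∎

**Fluctuations.** Write $\operatorname{Cov}(I_n,I_{n'})$ as an integral over two chains. By Lemma 1(e), the integrand vanishes unless a point of one chain is within $h$ of a point of the other.

At fixed times, each $x_j$ has density at most $C$. Indeed, it is a multiple of $x_1$, with coefficient at least $\sigma_T^2/\sigma_0^2$, plus an independent vector. The two chains therefore meet with probability at most $Cnn'h^d$. Summing over $n$ and $n'$,
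$$\mathbb E\,|q_w(f)-\mathbb Eq_w(f)|^2\le Ch^d. \tag{10}$$
This argument applies directly to Hilbert-valued $f$.

### A.3 The mean (Theorem 3)

By (10) and duality, it suffices to show that $\sum_n\mathbb EI_n=AG(f)+BH(f)+O(h^3)$ for scalar $f$.

Write $v=\bar v+u$, where $\bar v=\mathbb Ev=O_x(h^2)$, and expand each $I_n$ into $2^n$ terms. We use one fact repeatedly: a product of factors $u$ has mean zero if one of its points is farther than $h$ from all the others.

**Step 1: terms containing $\bar v$.** By Lemma 7, the terms with at least two factors $\bar v$ total $O(h^4)$. A term with one $\bar v$ and at least one $u$ needs a return to have nonzero mean, so these total $O(h^3)$. The remaining term has $n=1$. By Lemma 1(a), it equals
$$\sum_iw_i\varepsilon_i^2\,G(f)+O(h^3). \tag{11}$$
From now on all factors are $u$. The term $n=1$ then has mean zero.

**Step 2: $n=2$.** This term is $\iint p_tM_t\,dx\,dt$, where
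$$M_t(x)=\int_t^T\!\!\int_{|z|\le h}\mathbb E\big[\big(u_t(x)\cdot\nabla P_{t,s}(x,x+z)\big)\big(u_s\cdot\nabla F_s\big)(x+z)\big]\,dz\,ds .$$
We estimate $M_t(x)$ up to errors $O_x(h^3)$. Since $M_t$ is bounded, we may assume $h|x|\le1$.

For $|z|\le2h$, the ratio $p_s(x+z)/p_t(x)$ is then bounded and equals $1+b\cdot z+O_x(|z|^2+a)$. By (6), the gradient in the first argument satisfies
$$\nabla P_{t,s}(x,x+z)=\phi_a(z)\Big[\frac za(1+b\cdot z)-b\Big]+O_x(\sqrt a)\,\phi_{2a}(z). \tag{12}$$

We make three replacements.

1. Replace $u_s$ and $\nabla F_s$ by $u_t$ and $\nabla F_t$. By Lemma 1(d), (7) and (9), the cost is $O_x(1)\int\sqrt a\,\psi=O_x(h^3)$.
2. Replace $\nabla P$ by the main term of (12), at the same cost.
3. Extend the integral over $a$ to $(0,\infty)$. The cost is $O_x(\ell_t)$, where $\ell_t=\int_{T-t}^\infty(1+a^{-1/2})\psi(a)\,da$. Since $d\ge5$, we have $\int_0^T\ell_t\,dt\le Ch^3$ by (9).

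Let $\rho(z)=\sum_iw_i^2\rho_2(0,z/r_i)$, with $\lambda_i$ used in the $i$-th term. We have $\int_{|z|\le h}|J|\le Ch$ and $\int_{|z|\le h}\Gamma\le Ch^2$. Lemma 1(b) and the independence of the models give
$$\sigma^4M_t=\int\rho(z)\big[J(z)(1+b\cdot z)-b\,\Gamma(z)\big]\cdot\Sigma(x+z/2)\nabla F_t(x+z)\,dz+O_x(h^3+\ell_t).$$
Put $\bar\alpha=\int\rho\,\Gamma=\sum_iw_i^2\varepsilon_i^2\alpha_i$. Because $\rho$ is radial,
$$\int\rho J=0,\qquad \int\rho\,J\otimes z=\frac{d-2}{d}\,\bar\alpha I .$$
Expanding $\Sigma$ and $\nabla F$ to first order in $z$ yields
$$\sigma^4M_t=\bar\alpha\Big[\frac{d-2}{d}\Big(\Sigma:\nabla^2F+\tfrac12\operatorname{div}\Sigma\cdot\nabla F\Big)-\frac2d\,\Sigma b\cdot\nabla F\Big]+O_x(h^3+\ell_t). \tag{13}$$
Integration by parts gives $\int p\,\Sigma:\nabla^2F=-\int p\,(\Sigma b+\operatorname{div}\Sigma)\cdot\nabla F$. The contribution of $n=2$ is therefore
$$-\bar\alpha\,\big(G(f)-H(f)/d\big)+O(h^3). \tag{14}$$

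**Step 3: $n=3$.** A nonzero mean forces all three points to lie within $2h$ of each other. The region $h|x_1|>1$ contributes $O(h^3)$ by Lemma 7. Elsewhere we make three replacements.

1. Replace the third moment of $u$, contracted with $\nabla F_{t_3}(x_3)$, by the main term of Lemma 1(c) at time $t_1$, contracted with $\nabla F_{t_1}(x_1)$. The error in this factor is $O_{x_1}(h+a_1+a_2)$.
2. Replace each $\nabla P$ by $\phi_a(z)z/a$. By (12), the error in that factor is $O_x(1)\phi_{2a}(z)$.
3. Extend both time gaps to $(0,\infty)$. After integration over $t_1$, this costs at most $C\iint(a_1+a_2)(a_1a_2)^{-1/2}\psi(a_1)\psi(a_2)$.

By (9), each costs $O(h^3)$ in total. The two kernels have become $J(x_2-x_1)$ and $J(x_3-x_2)$.

Center the configuration at $x_2$. Since $J$ is odd and $\rho_3$ is rotation invariant, model $i$ contributes the matrix
$$-w_i^3\iint\rho_3(z/r_i,0,z'/r_i)\,J(z)\otimes J(z')\,dz\,dz'=-w_i^3\varepsilon_i^2\gamma_i\,I .$$
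This matrix is contracted with $\sigma^{-6}\kappa$ and $\nabla F$. By (1), $\sum_j\kappa_{jjk}=\sigma^2(\operatorname{div}\Sigma)_k$. The contribution of $n=3$ is therefore
$$-\sum_iw_i^3\varepsilon_i^2\gamma_i\,H(f)+O(h^3). \tag{15}$$

**Step 4: $n\ge5$.** Suppose every point has a neighbor within $h$. Points that are not returns are more than $3h$ apart from each other. Their neighbors are therefore returns, and these neighbors are distinct. Hence $N\ge n/2$, so $N\ge3$. By Lemma 7, these terms total $O(h^3)$.

**Step 5: $n=4$.** Join two points when they are within $h$. If $N\le2$, the resulting graph is disconnected, so it has an isolated point or consists of two pairs. In both cases the fourth moment equals the sum, over the three pairings, of products of covariances. The set $N\ge3$ contributes $O(h^3)$ to either expression. It remains to bound the three pairings.

*Pairing (12)(34).* The second pair integrates to $M_{t_3}(x_3)$, which is $O_{x_3}(h^2+\ell_{t_3})$ by (13). The first pair contributes $Ch$, as in Lemma 7. The middle gap contributes $\int_0^Ta_2^{-1/2}da_2\le C$. The total is at most $Ch\int_0^T(h^2+\ell_t)\,dt\le Ch^3$.

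*Pairing (13)(24).* Given $x_1$, the point $x_3$ is Gaussian with variance of order $a_1+a_2$. The two constraints thus hold with probability at most $C\psi(a_1+a_2)\psi(a_3)$.

*Pairing (14)(23).* Conditioning successively bounds the probability by $C\psi(a_2)\psi(a_3)$. For a second bound, fix $x_1$ and bound the first Gaussian kernel by $Ca_1^{-d/2}$. Integrate $x_2$ over the ball about $x_3$, then $x_3$ over $\mathbb R^d$, then $x_4$ over the ball about $x_1$. This gives $C\psi(a_2)(h/\sqrt{a_1})^d$. Together the two bounds give $C\psi(a_2)\psi(a_1+a_3)$.

Finally,
$$\iint(aa')^{-1/2}\psi(a+a')\,da\,da'=\pi\int\psi\le Ch^2,$$
so the last two pairings are also $O(h^3)$.

Adding (11), (14) and (15) proves the expansion. The MMD statement follows by taking $f$ to be the feature map of the Gaussian kernel. ∎

### A.4 The constants (Lemma 2)

Continuity follows from dominated convergence. Let $\mathbb B$ be the unit ball, and let $V(z)=|\mathbb B\cap(\mathbb B+z)|/|\mathbb B|$. Then $\rho_2(0,z)=\lambda V/(2-\lambda V)$.

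The potential $\Gamma*\mathbf 1_{\mathbb B}$ solves $-\frac12\Delta\Phi=\mathbf 1_{\mathbb B}$ and decays at infinity. Inside $\mathbb B$ it equals $\frac1{d-2}-\frac{|x|^2}{d}$. Averaging over $\mathbb B$ gives $\int V\Gamma=4/(d^2-4)$, which proves the bounds on $\alpha$.

For $\gamma$, take a Poisson process of centers $\zeta_j$ and ages $s_j>0$ with intensity $1/|\mathbb B|$. Put
$$\pi_j(z)=\lambda\,\mathbf 1\{|z-\zeta_j|\le1\}\prod_{i:\,s_i<s_j}\big(1-\lambda\mathbf 1\{|z-\zeta_i|\le1\}\big).$$
The Mecke formula shows that $\rho_n(z_1,\dots,z_n)=\mathbb E\sum_j\prod_l\pi_j(z_l)$. With $Y_j=\int\pi_jJ$, it follows that
$$\frac{d\gamma}{d+2}=\mathbb E\sum_j\pi_j(0)\,|Y_j|^2 .$$

**Upper bound.** Use $\pi_j(0)\le\lambda$ and $\int J(z)\cdot J(z-y)\,dz=2\Gamma(y)$. These bound the right side by $2\lambda\int\rho_2\Gamma$.

**Lower bound.** Condition on a point with center $\zeta\in\mathbb B$ and age $s$. Then $\mathbb E\pi(0)=\lambda e^{-\lambda s}$, and
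$$\mathbb E[\pi(0)Y]=\lambda^2e^{-2\lambda s}\int_{\mathbb B+\zeta}e^{s\lambda^2V(z)}J(z)\,dz .$$
Each sphere about the origin meets $\mathbb B+\zeta$ in a cap centered on the direction of $\zeta$. Each sphere therefore contributes a nonnegative multiple of $\zeta$ to the integral. The exponential weight is radial and at least one, so the integral has norm at least
$$\Big|\int_{\mathbb B+\zeta}J\Big|=\frac{2|\zeta|}{d}.$$
By Cauchy–Schwarz, $\mathbb E[\pi(0)|Y|^2]\ge4\lambda^3e^{-3\lambda s}|\zeta|^2/d^2$. Integrating over $s$ and averaging over $\zeta$ gives $4\lambda^2/(3d(d+2))$, as required. ∎

### A.5 Cancellation (Corollary 5 and Theorem 4)

**Proof of Corollary 5.** Put $\chi=\alpha\,(w^2+(1-w)^2)$ and $\eta=\frac1d-\frac{3\gamma}{2\alpha}$. The identity $w^3+(1-w)^3=\frac32(w^2+(1-w)^2)-\frac12$ gives
$$A/\varepsilon^2=1-\chi,\qquad B/\varepsilon^2=\chi\eta+\gamma/2 .$$
By Lemma 2, $\alpha\le4/9$ and
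$$\frac{1-3\lambda}{d}\le\eta\le\frac1d,\qquad |\chi\eta+\gamma/2|\le\frac2d\quad(0\le\chi\le1). \tag{16}$$
Theorem 3 gives $\mathcal E=\|(1-\chi)G+(\chi\eta+\gamma/2)H\|$. The symmetry and the two bounds follow, since $\chi=1$ at $w_\pm$ and $\chi=\alpha$ at $w=1$.

Now let $\delta=2\|H\|/(d\|G\|)\le1/5$. For $\chi\le1/2$,
$$-\tfrac12\,\partial_\chi\mathcal E^2\ge\|G\|^2\big[(1-\chi)(1-\delta)-\delta-\delta^2\big]>0 .$$
Since $\alpha<1/2$, the set of scales with $\chi<1/2$ is an open interval containing $[0,1]$. ∎

**Proof of Theorem 4(i).** With equal radii, $A/\varepsilon^2=1-\alpha_1w^2-\alpha_0(1-w)^2$. Let $w>1$ be its larger root, which is continuous in the learning rates. At this root,
$$B/\varepsilon^2=\frac1d-\gamma_1w^3+\gamma_0(w-1)^3 .$$
Take $\lambda_1=1/2$ and let $\lambda_0\to0$. By Lemma 2, this expression tends to
$$\frac1d-\gamma_1\alpha_1^{-3/2}\le\frac1d-\frac1{3d^2}\Big(\frac{3(d-2)}4\Big)^{3/2}.$$
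The right side is negative when $3(d-2)^3>64d^2$, which holds for $d\ge27$.

Fix $\lambda_0<1/3$ small enough that $B<0$ at $\lambda_1=1/2$. At $\lambda_1=\lambda_0$, we have $B>0$ by (16). Some intermediate $\lambda_1$ therefore gives $A=B=0$, and Theorem 3 applies.

**Proof of Theorem 4(ii).** For $w\in[0,1]$, the numbers $A'=A/\varepsilon^2$ and $B'=B/\varepsilon^2$ do not depend on $r$, and $A'\ge1-4/(d-2)>0$. The Gaussian MMD is a norm on finite signed measures. It thus suffices to show that $A'G+B'H\ne0$.

Index the quantities by noise level. Then
$$A'G+B'H=\int_{\sigma_T^2}^{\sigma_0^2}g_\sigma P_{\sigma\to\sigma_T}\,d(\sigma^2),\qquad
g_\sigma=-\sigma^{-4}\operatorname{div}\Big(p\big[A'\Sigma b+(A'/2+B')\operatorname{div}\Sigma\big]\Big).$$
The integrand does not depend on $\sigma_0$. By (1), $|\operatorname{div}\Sigma|=O(\sigma^{-2})$ as $\sigma\to\infty$. Integration by parts gives
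$$\sigma^4\!\int g_\sigma\frac{|x|^2}{2}\,dx=-A'\!\int p\operatorname{tr}\Sigma+O(1/\sigma)\;\longrightarrow\;-A'\operatorname{tr}\operatorname{Cov}(\mu)\ne0 .$$
So $g_\sigma\ne0$ for large $\sigma$.

By (6), $g_\sigma P_{\sigma\to\sigma_T}$ equals $p_T$ times a Gaussian convolution of $g_\sigma/p$. The function $g_\sigma/p$ has polynomial growth, and Gaussian convolution is injective on such functions. Hence $g_\sigma P_{\sigma\to\sigma_T}\ne0$.

Suppose $A'G+B'H$ vanishes at a large $\sigma_0$. Its derivative in $\sigma_0^2$ is then nonzero on some test function, so this zero is isolated. There are only countably many such zeros. ∎

### A.6 Low dimension (Proposition 6)

Let $I_1^u$ be the first term of (8) with $v$ replaced by $u$, and let $f$ be the kernel feature map. The two seeds are independent and identically distributed, so
$$\mathbb E|I_1^u|^2=(w^2+(1-w)^2)V_r,$$
where $V_r$ is the value for one model. The argument for (10) gives $V_r\le Cr^d$. We show that the rest of the series is $o(h^{d/2})$ in $L^2$, and that $V_r$ is at least of order $r^d$.

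**Mean of the rest.** Terms containing $\bar v$ total $O(h^2)$. So do the pure $u$ terms with $n\ge3$, since they require $N\ge2$.

For $n=2$, use (12) in the form $\nabla P=\phi_az/a+O_x(1)\phi_{2a}$. By Lemma 1, the factor multiplying this kernel is even in $z$ up to $O_x(h+a)$. The leading term is odd and integrates to zero. What remains is at most
$$C\int_0^T(1+h/\sqrt a)\,\psi(a)\,da\le Ch^2\log(2/h).$$
The whole mean is therefore $o(h^{d/2})$.

**Variance of the rest.** Consider two chains of lengths $n,n'\ge2$. As in (10), they must meet, which costs $h^d$. We gain a further factor $h$ in every case.

- If a factor $\bar v$ is present, use $|\bar v|\le Ch$.
- If one chain has a return, apply Lemma 7 to it, and require the other chain to meet it.
- Otherwise, a nonzero covariance requires both $x_1$ and $x_2$ to lie within $h$ of the second chain. The first constraint costs $h^d$ and the second costs $\int a_1^{-1/2}\psi(a_1)\,da_1\le Ch$.

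Summing, the variance is $O(h^{d+1})$.

**Lower bound on $V_r$.** It suffices to use one scalar test function, which we take to be a section $f$ of the Gaussian kernel. Let $\xi$ be a unit eigenvector of $\operatorname{Cov}(\mu)$ with positive eigenvalue.

The function $F_0$ is positive and tends to zero at infinity. Hence there are a small ball $\mathcal U\subset\{|x|>R+1\}$ and a time $t_*\in(0,T)$ such that $\xi\cdot\nabla F_t$ has constant sign and is bounded away from zero on a neighborhood of $\mathcal U$, for all $t\le t_*$.

Condition on every example's arrival time, input $z_j$ and last active time. The targets are then independent. For one model, $I_1^u$ is a constant plus $\sum_jy_j\cdot m_j$, where
$$m_j=\iint p_t\,\sigma_t^{-2}\,\pi_j(t,x)\,\nabla F_t(x)\,dx\,dt$$
and $\pi_j(t,x)$ is the weight of example $j$ in $D(t,x)$.

Consider the examples that have $z_j\in\mathcal U$, have last active time in $[t_*/2,t_*]$, and are the most recent within distance $2r$ of $z_j$. Below, $c_0>0$ denotes constants independent of $r$.

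- By the Mecke formula, their expected number is at least $c_0r^{-d}$.
- Each has weight $\lambda$ on its whole window while it is active, so $|\xi\cdot m_j|\ge c_0r^d$.
- Its target has conditional density proportional to $|z_j-y|^2e^{-|z_j-y|^2/2\sigma^2}$ with respect to $\mu$, where $\sigma$ is its last active level. This density is bounded below, so the conditional covariance dominates $c_0\,\xi\xi^\top$.

Summing the conditional variances gives $V_r\ge c_0^4r^d$. ∎
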